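\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\dist}{\mathrm{d}}
\newcommand{\ecc}{\mathrm{ecc}}
\newcommand{\nbrs}{\mathrm{nbrs}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\Ot}{\tilde O}

\title{Distributed Computation of Distances in Unit-Disk Networks\\ with Square-Root Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polylogarithmic factors, how many synchronous rounds a unit-disk network needs to compute its exact diameter, radius and node eccentricities. Existing algorithms spread one identifier per node, which takes nearly linear time with small messages. For $n$ nodes, hop diameter $D$ and $B\ge\log n$ bits per link per round, we present a randomized algorithm that runs in
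$\Ot(D+\min\{n,D\sqrt n\}/B)$ rounds. It needs no coordinates and no bound on the density of nodes. As usual in the CONGEST model, local computation is free and different links may carry different messages. We prove a matching lower bound for each of the three problems, for all $c\le D\le n/c$, where $c$ is a constant. In particular, bandwidth $\Ot(\sqrt n)$ allows $\Ot(D)$ rounds in every unit-disk network, and the exponent $1/2$ is optimal for all $c\le D\le\sqrt n$.
\end{abstract}

\section{Introduction}

This paper presents tight bounds for the distributed computation of the diameter $D$, the radius and the node eccentricities in unit-disk networks. In such a network the $n$ nodes lie in the plane, and two nodes are linked when they are within a fixed range. It is the standard abstraction of the topology of a sensor network.

We work with synchronous rounds and a bandwidth of $B$ bits per link per round. Nodes do not know their positions, and all results must be exact hop counts.

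Almeida, Baquero and Cunha~\cite{ABC} compute these quantities in $O(D)$ rounds by flooding all identifiers, with $B=O(n\log n)$. They observe that in a geographically spread two-dimensional network only $O(\sqrt n)$ identifiers arrive per round, so that much less bandwidth is used. This saving comes from the diameter being about $\sqrt n$. In a dense deployment the diameter is small, and some round must deliver about $n/D$ identifiers. For general graphs this cost cannot be avoided: $\Omega(n/B)$ rounds are needed even at constant diameter~\cite{FHW}. To our knowledge, neither a better algorithm nor a bandwidth lower bound was known for unit-disk networks.

We show that the square root is the right answer at every density, though a different algorithm is needed to reach it. Writing $\Ot$ and $\tilde\Theta$ to hide factors polylogarithmic in $n$, the results for unit-disk networks are:
\begin{itemize}
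\item the eccentricities, diameter and radius can be computed, with high probability, in $\Ot(D+\min\{n,D\sqrt n\}/B)$ rounds (Theorem~\ref{thm:upper});
\item for a constant $c$ and all $c\le D\le n/c$, each of the three problems needs $\Omega(D+\min\{n,D\sqrt n\}/B)$ rounds, even with randomization and known positions (Theorem~\ref{thm:lower}); and
\item in that range, the complexity in the CONGEST model is therefore $\tilde\Theta(\min\{n,D\sqrt n\})$, and the bandwidth needed for $\Ot(D)$ rounds is $\tilde\Theta(\min\{\sqrt n,n/D\})$.
\end{itemize}

The algorithm floods compressed sets of nodes, written as intervals of suitable orders. The difficulty is that shortest paths may enter a region from opposite sides, and their wavefronts can then cross arbitrarily often. We use one order for each side, together with a short list of \emph{witnesses} that tells whether the sides jointly cover the region. Both are small because of a geometric theorem: within a clique, the distance vectors to any $m$ outside nodes contain no antichain of size larger than $O(m^2)$.

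Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the algorithm, an example and the analysis. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} contain related work and conclusions.

\section{Network Model and Notation}
\label{sec:model}

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes. It is a \emph{unit-disk graph}: its nodes can be placed in the plane so that two are linked exactly when their Euclidean distance is at most $1$. The algorithm does not see this placement. For the analysis we shrink and perturb it slightly, so that positions are distinct and no distance is exactly $1$.

Nodes have unique $O(\log n)$-bit identifiers and private random bits. They do not know $n$ or $D$. In each round a node can send a separate message of $B\ge\log n$ bits on each link; the CONGEST model has $B=\Theta(\log n)$. Local computation is free and there are no failures. Nodes wake up spontaneously or on receiving a message, and time is counted from the first wakeup. A \emph{word} is $O(\log n)$ bits. ``With high probability'' (w.h.p.) means with probability $1-n^{-a}$ for any chosen constant $a$.

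We write $\dist(u,v)$ for hop distance, $\dist(v,X)$ for the hop distance to the nearest node of $X$, $|pq|$ for Euclidean distance, and $\nbrs(v)$ for the neighbors of $v$. The eccentricity is $\ecc(v)=\max_u\dist(v,u)$. Its maximum is the diameter and its minimum is the radius.

We rely on the following known results.
\begin{enumerate}
\item In $\Ot(D)$ rounds the nodes can build a BFS tree, agree on a clock, and learn $n$, the largest identifier, and a value $\hat D\in[D,2D]$. Over the tree, broadcasting $M$ words or computing $M$ one-word aggregates takes $\Ot(D+M/B)$ rounds~\cite{Peleg90,Peleg00}.
\item A maximal independent set can be found in $\Ot(1)$ rounds w.h.p.~\cite{Luby}.
\item There are $j^{O(j)}$ labeled unit-disk graphs on $j$ nodes~\cite{MM}.
\item Two parties need $\Omega(M)$ bits to decide, with error at most $1/3$, whether their subsets of an $M$-element universe intersect~\cite{KS}.
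\end{enumerate}

\section{Algorithm}
\label{sec:alg}

The nodes are first partitioned into $O(D^2)$ cliques, each adjacent to $O(1)$ others. Every node then finds its largest distance to each clique. We describe this for one clique $P$, which is left implicit in the notation. The letter $Y$ ranges over the other cliques adjacent to $P$.

\begin{definition}
For $v\notin P$, let $t_v=\dist(v,P)$ and $F_v=\{y\mid \dist(v,y)\le t_v-1\}$. Let $S_v^Y$ be the set of nodes of $P$ with a neighbor in $F_v\cap Y$, and let $S_v=\bigcup_Y S_v^Y$.
\end{definition}

The nodes of $S_v$ are at distance $t_v$ from $v$, and the other nodes of $P$ are at distance $t_v+1$.

A preprocessing phase gives $P$ one linear order for each $Y$, and one rooted forest. The \emph{label} of $x\in P$ consists of its identifier, its clique and its rank in each order, so it has $O(1)$ words. The set $S_v^Y$ is stored as a list of maximal intervals of ranks in the order for $Y$. From these lists and the label of $x$, one can test whether $x\in S_v$. The lists alone do not tell whether $S_v=P$, because they refer to different orders. The forest serves this purpose.

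\begin{definition}
The set $W_v$ of \emph{witnesses} of $v$ consists of the nodes $x\in P\setminus S_v$ that are roots or have their parent in $S_v$.
\end{definition}

Each node of $P$ sends its label and its parent to its neighbors, so all of $P$ knows the forest. A node $v$ with $t_v=1$ has $S_v^Y=\nbrs(v)\cap P$ for its own clique $Y$, and its other sets are empty. It sends its intervals to one neighbor in $P$, which replies with the labels of $W_v$. The remaining nodes follow Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{state variables:}\\
\hspace*{1.5em}$t$, distance to $P$\\
\hspace*{1.5em}$S^Y$, a list of intervals for each $Y$\\
\hspace*{1.5em}$W$, a set of labels\\
\hspace*{1.5em}(initially set at the nodes adjacent to $P$, and undefined elsewhere)

\medskip
\textbf{message-generation function:}\\
\hspace*{1.5em}in the step after the state is set, send $\langle t,(S^Y)_Y,W\rangle$ to all neighbors

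\medskip
\textbf{state-transition function:}\\
\hspace*{1.5em}if the state is undefined and messages $\langle t',(S^Y_u)_Y,W_u\rangle$ arrive, then\\
\hspace*{3em}$t=t'+1$\\
\hspace*{3em}$S^Y=\bigcup_u S_u^Y$, for each $Y$\\
\hspace*{3em}$W=\{x\in\bigcup_u W_u \mid x\notin S^Y\text{ for every }Y\}$
\end{minipage}}
\caption{The wave of clique $P$, at a node outside $P$.}
\label{fig:alg}
\end{figure}

Any orders and forest give correct results. The preprocessing chooses them so that every message has $\Ot(\sqrt{|P|})$ words.

\subsection{Example Run}

Let $P=\{1,\dots,6\}$, where the parent of $i$ is $i+1$ and $6$ is the root. Suppose that $u$ is adjacent to $1,2,3$ and $u'$ is adjacent to $5,6$. Then $W_u=\{6\}$ and $W_{u'}=\{4\}$. Consider a node $v$ with $t_v=2$ that hears from these two nodes only. It discards witness $6$, which lies in an interval sent by $u'$, and keeps witness $4$. It concludes that some node of $P$ is at distance $3$. This works even if $u$ and $u'$ use unrelated orders.

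\subsection{Local Eccentricity Criterion}

\begin{lemma}
Each node $v\notin P$ sets its state to $t_v$, $(S_v^Y)_Y$ and $W_v$.
\end{lemma}
\begin{proof}
We use induction on $t_v$. For $t_v\ge2$, the first messages to reach $v$ come from its neighbors $u$ with $t_u=t_v-1$. A node $x$ is in $S_v^Y$ exactly when some path of length $t_v$ from $v$ to $x$ has its penultimate node in $Y$. Hence $S_v^Y=\bigcup_u S_u^Y$. If $x\notin S_v$, then $x$ is in no $S_u$, and its parent is in $S_v$ exactly when it is in some $S_u$. Hence $W_v=(\bigcup_u W_u)\setminus S_v$.
\end{proof}

\begin{theorem}[eccentricity criterion]
\label{thm:crit}
For $v\notin P$, the value $\max_{x\in P}\dist(v,x)$ is $t_v$ if $W_v$ is empty, and $t_v+1$ otherwise.
\end{theorem}
\begin{proof}
A witness lies outside $S_v$. Conversely, start from any node of $P\setminus S_v$ and move to the parent for as long as it exists and is outside $S_v$. The walk ends at a witness.
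\end{proof}

\subsection{Crossings of Wavefronts}

Choosing the forest and choosing an order are instances of one problem.

\begin{definition}
Each clique $P$ has one \emph{distance task}, and one \emph{entry task} for each $Y$. A node $v\notin P$ \emph{rejects} an ordered pair $(x,z)$ of nodes of $P$:
\begin{itemize}
\item in the distance task, if $x\notin S_v$ and $z\in S_v$;
\item in the entry task for $Y$, if exactly one of $x,z$ is in $S_v^Y$.
\end{itemize}
\end{definition}

We will show that $m$ nodes cannot reject all pairs of a set much larger than $m^2$. A real function has \emph{$r$ sign changes} if $r+1$ is the largest number of increasing arguments at which it is alternately positive and negative. The zero function has none.

\begin{lemma}
\label{lem:seg}
Suppose that two segments $pq$ and $ab$, each of length at most $1$, meet.
\begin{enumerate}
\item[(a)] Both $\min\{|pa|,|qb|\}$ and $\min\{|pb|,|qa|\}$ are at most $1$. Hence an endpoint of one segment is within distance $1$ of both endpoints of the other.
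\item[(b)] One of $|pa|,|pb|,|qa|,|qb|$ is at most $1/\sqrt2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The triangle inequality through the common point gives $|pa|+|qb|\le2$ and $|pb|+|qa|\le2$. For (b), choose independently a random endpoint of each segment, with the common point as its mean. Each choice has variance at most $1/4$, so the expected squared distance between them is at most $1/2$.
\end{proof}

Fix a node $o\in P$ as the origin of coordinates $(\xi,\eta)$, and let $I=[-0.01,0.01]$. A node $y$ is \emph{marginal} if $0.99\le|oy|\le1.01$. A \emph{side} is a set $Z$ of marginal nodes that, after one rotation about $o$, all satisfy $\eta_y\le-0.4$. In these rotated coordinates, the unit circle around $y\in Z$ has the upper arc
\[
u_y(\xi)=\eta_y+\sqrt{1-(\xi-\xi_y)^2}
=\frac{1-(\xi-\xi_y)^2-\eta_y^2}{\sqrt{1-(\xi-\xi_y)^2}+|\eta_y|}.
\]
It is defined on all of $I$, because $|\xi_y|<0.93$. The numerator has absolute value at most $1.02^2-1$, so over $I$ the arc stays within distance $0.11$ of $o$.

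If $F_v\cap Z\ne\emptyset$, the \emph{envelope} of $v$ is $f_v=\max\{u_y\mid y\in F_v\cap Z\}$. A point of $I^2$ is within distance $1$ of $F_v\cap Z$ exactly when it lies on or below $f_v$.

\begin{lemma}
\label{lem:alt}
For two envelopes of the same side, $f_v-f_{v'}$ has at most two sign changes on $I$.
\end{lemma}
\begin{proof}
Otherwise, by symmetry, there are $\xi_1<\xi_2<\xi_3<\xi_4$ with $f_v>f_{v'}$ at $\xi_1,\xi_3$ and $f_v<f_{v'}$ at $\xi_2,\xi_4$. Let $f=\max\{f_v,f_{v'}\}$ and $x_j=(\xi_j,f(\xi_j))$. Let $y_j$ be a node whose arc attains the larger envelope at $\xi_j$. Then
\[
y_1,y_3\in F_v\setminus F_{v'},\qquad y_2,y_4\in F_{v'}\setminus F_v,\qquad |x_jy_j|=1,
\]
and $|x_iy_j|>1$ whenever $i$ and $j$ have different parity.

Draw shortest paths from $v$ to $y_1$ and $y_3$ with straight links, and add the \emph{final segments} $y_1x_1$ and $y_3x_3$. Call this connected set $\Gamma$. Define $\Gamma'$ likewise from $v'$, $y_2$ and $y_4$.

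A node that precedes $y_1$ or $y_3$ on its path is within $t_v-2$ hops of $v$, so it is neither equal nor adjacent to $o$. The same holds for the paths from $v'$. Thus all path nodes are at distance at least $0.99$ from $o$, and all path links at distance at least $0.49$. Over $I$, the final segments lie on or below $f$. So $\Gamma$ and $\Gamma'$ avoid the interior of the topological disk
\[
\{(\xi,\eta)\mid \xi\in I,\ f(\xi)\le\eta\le0.2\}.
\]
The points $x_1,x_2,x_3,x_4$ occur in this order on its boundary. By the Jordan curve theorem, $\Gamma$ and $\Gamma'$ meet. There are three cases.

(1) Two final segments $y_ix_i$ and $y_jx_j$ meet. Since $|x_iy_j|>1$ and $|x_jy_i|>1$, this contradicts Lemma~\ref{lem:seg}(a).

(2) Two path links meet. Put $s(z)=t_v-1-\dist(v,z)$ and $s'(z)=t_{v'}-1-\dist(v',z)$. For a node $z$ on the path to $y\in\{y_1,y_3\}$,
\[
s(z)=s(y)+\dist(z,y)>s'(y)+\dist(z,y)\ge s'(z).
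\]
Likewise $s'>s$ on the paths from $v'$. By Lemma~\ref{lem:seg}(a) and symmetry, a path node $z$ of $\Gamma$ is within one hop of both ends of a link $ab$ of $\Gamma'$. Let $a$ be the end nearer to $v'$. Then
\[
s(b)\ge s(z)-1\ge s'(z)\ge s'(a)-1=s'(b),
\]
a contradiction.

(3) A final segment meets a path link. By symmetry, $y_ix_i$ with $i$ odd meets a link $ab$ on the path from $v'$ to $y_j$, with $a$ nearer to $v'$. We have $|ay_i|>1$, since $\dist(v',a)\le t_{v'}-2$ and $y_i\notin F_{v'}$. Lemma~\ref{lem:seg}(a) gives $|bx_i|\le1$, so $b\ne y_j$. Then $\dist(v',b)\le t_{v'}-2$, and $|by_i|>1$ as well. Finally, $|ax_i|$ and $|bx_i|$ are at least $0.99-0.11>1/\sqrt2$. This contradicts Lemma~\ref{lem:seg}(b).
\end{proof}

Envelopes of opposite sides obey no such bound. The next lemma lets us ignore their crossings.

\begin{lemma}
\label{lem:sweep}
Take two families of at most $M$ functions on an interval, called \emph{roofs} and \emph{floors}. Let $\chi$ be the total number of sign changes among differences of two roofs and differences of two floors. Let $X$ be a finite set of points over the interval, lying on none of the graphs. Write $\up(x)$ for the set of roofs above $x$, and $\dn(x)$ for the set of floors below $x$. If $|X|>M+1+\chi$, then some distinct $x,z\in X$ satisfy $\up(z)\subseteq\up(x)$ and $\dn(z)\subseteq\dn(x)$.
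\end{lemma}
\begin{proof}
Suppose there is no such pair. Visit the abscissas of $X$ from left to right, keeping the roofs in a list sorted downwards and the floors in a list sorted upwards. Initially sort each list lexicographically by the values at these abscissas. At each abscissa restore the order by swapping neighbors that are strictly out of order. Two functions start in the order of their first strict comparison, so there are at most $\chi$ swaps.

When $x$ is visited, $\up(x)$ and $\dn(x)$ are prefixes of the lists. Call $x$ \emph{alive} from then until one of them first stops being a prefix. Two points that are alive together cannot share either prefix, since their other prefixes are nested. A swap destroys one prefix of one list, so it kills at most one point. At the end at most $M+1$ points are alive. Hence $|X|\le M+1+\chi$.
\end{proof}

\begin{theorem}[rejection bound]
\label{thm:reject}
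There is an absolute constant $K\ge1$ with the following property. Fix a task of $P$, an integer $m\ge1$, and a set $L$ of at most $m$ nodes outside $P$. If every ordered pair of distinct nodes of $X\subseteq P$ is rejected by some node of $L$, then $|X|\le Km^2$.
\end{theorem}
\begin{proof}
The clique $P$ splits into $O(1)$ sets of Euclidean diameter at most $0.01$. We may therefore assume that $X$ lies within distance $0.01$ of a node $o\in P$. A non-marginal node outside $P$ is adjacent to all of $X$ or to none of it. Discard from $L$ the nodes that reject no pair of $X$. For the remaining nodes, the set used in the task is determined on $X$ by marginal nodes alone.

\medskip\noindent\emph{Entry tasks.}
Any two marginal nodes $y,y_0$ of the clique $Y$ have inner product at least $(2\cdot0.99^2-1)/2>0.48$. Rotating $y_0$ onto the negative $\eta$-axis shows that these nodes form a side. Use the envelope of each $v\in L$ both as a roof and as a floor. A pair given by Lemma~\ref{lem:sweep} would be separated by no envelope, and so would not be rejected. By Lemma~\ref{lem:alt}, $|X|\le m+1+4\binom m2$.

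\medskip\noindent\emph{The distance task.}
Rotate the axes uniformly at random. Split the marginal nodes into four sides: \emph{left} ($\xi_y\le-1/2$), \emph{right} ($\xi_y\ge1/2$), and, among the rest, \emph{lower} ($\eta_y<0$) and \emph{upper} ($\eta_y>0$). For each $v\in L$ and each side $Z$ that meets $F_v$, form the \emph{region} of points of $I^2$ within distance $1$ of $F_v\cap Z$. If every region containing $z$ also contains $x$, then $(x,z)$ is not rejected.

We first cut the envelopes into $O(m)$ graphs of functions of $\xi$. A left region has the form $\xi\le g(\eta)$, where $g$ is its envelope. Let $e$ be the unit vector of the $\xi$-axis. An interior local maximum of $g$ is a point $y+e$, with $y\in F_v$ in the left side and $|\eta_y|\le0.01$. This point is at distance at least $1$ from every left node of $F_v$. These include all marginal nodes of $F_v$ within distance $0.4$ of $y$.

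Independently of the rotation, split the marginal nodes of $F_v$ into $O(1)$ groups of diameter at most $0.4$. Let $\Theta_y$ be the set of unit vectors $e$ for which $y+e$ is at distance at least $1$ from the whole group of $y$. For $e\in\Theta_y$, the segment from $y$ to $y+e$ lies in the Voronoi cell of $y$ with respect to its group. These segments sweep an area equal to half the angular measure of $\Theta_y$. The areas belonging to one group have disjoint interiors and lie in a disk of radius $1.4$. So the measures of all $\Theta_y$ sum to $O(1)$, and $g$ has $O(1)$ local maxima in expectation. Right regions are symmetric.

We can thus fix a rotation for which the left and right envelopes split into $O(m)$ strictly monotone pieces in total. Each piece is the graph of a continuous function of $\xi$ on some interval. Call it a roof if its region lies locally below it, and a floor otherwise. Each lower envelope is one more roof, and each upper envelope is one more floor.

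Next we show that the difference of two roofs $\phi,\psi$ has at most four sign changes on their common domain. Floors are symmetric.
\begin{itemize}
\item Suppose they come from different sides. Roofs consist of arcs of upper unit semicircles, and the slope of such an arc at a given $\xi$ strictly increases with the abscissa of its center. The left, lower and right sides occupy disjoint ranges of abscissas, so $\phi-\psi$ is strictly monotone.
\item If both are lower envelopes, Lemma~\ref{lem:alt} applies.
\item Suppose both come from the left side; the right side is symmetric. They are inverses of decreasing pieces of envelopes $g$ and $g'$. Let $\phi-\psi$ alternate in sign at $\xi_1<\dots<\xi_r$. For $1<j<r$, the graphs meet on both sides of $\xi_j$, so $\eta_j=\phi(\xi_j)$ is in the range of $\psi$. Then
\[
g(\eta_j)-g'(\eta_j)=g'(\psi(\xi_j))-g'(\phi(\xi_j))
\]
has the sign of $\phi(\xi_j)-\psi(\xi_j)$. Lemma~\ref{lem:alt} gives $r-2\le3$.
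\end{itemize}

Finally, cut $I^2$ into $O(m)$ vertical slabs at the endpoints of the pieces. Move the points of $X$ slightly off the slab boundaries, without changing their regions. Each piece spans an open slab or misses it. Within a slab, the indicator of a region at $x$ equals a constant, plus the number of its roofs above $x$, plus the number of its floors below $x$. A pair given by Lemma~\ref{lem:sweep} would therefore not be rejected. Sum the bound of that lemma over the slabs. The terms $M+1$ contribute $O(m)\cdot O(m)$, and the sign changes contribute at most four per pair of roofs or floors. Hence $|X|=O(m^2)$.
\end{proof}

\subsection{Choosing the Orders and the Forest}

For each task we want a forest in which every node outside $P$ rejects few (child, parent) pairs. The construction may consult the rest of the network only $\Ot(1)$ times.

Let $h=\lfloor\log_2n\rfloor+1$ and $\lambda=C\ln n$, for a large constant $C$. Start with every node of $P$ as a root, and proceed in \emph{phases}. In a phase, let $A$ be the set of current roots, and put
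\[
p=|A|,\qquad m=\left\lfloor\sqrt{p/(2K)}\,/\,h^2\right\rfloor .
\]
If $m=0$, stop. Otherwise start with an empty set $L$ of \emph{landmarks}, and call all nodes of $A$ \emph{pending}. The \emph{options} of $x\in A$ are the nodes $z\in A\setminus\{x\}$ such that no current landmark rejects $(x,z)$. Run the following \emph{epoch} $h$ times, keeping $L$ from one epoch to the next.
\begin{enumerate}
\item For each pending $x$, record its number $\omega(x)$ of options. Set $U=V\setminus P$.
\item Repeat the following \emph{stage} $h$ times, doing nothing if $U$ is empty.
\begin{enumerate}
\item Add to $L$ a sample of $m$ independent uniform nodes of $U$.
\item Draw $m$ independent \emph{tests}. For each pending $x$ and each current option $z$ of $x$, a test equals $(x,z)$ with probability $1/(p\,\omega(x))$. With the remaining probability it is blank.
\item Remove from $U$ the nodes that reject fewer than $4\lambda$ of these tests.
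\end{enumerate}
\item Each pending $x$ that still has more than $\omega(x)/2$ options takes a uniformly random one as its parent, and stops being pending.
\end{enumerate}
At the end of the phase, delete one parent pointer from each cycle.

\begin{lemma}
\label{lem:forest}
The construction stops after $O(\log n)$ phases, with a forest that has $O(\log^4n)$ roots. W.h.p., every $v\notin P$ rejects $O(\sqrt{|P|}\log^4n)$ of its (child, parent) pairs.
\end{lemma}
\begin{proof}
A node that stays pending loses at least half of its options in each epoch, so after $h$ epochs it has none. By Theorem~\ref{thm:reject}, at most $K(h^2m)^2\le p/2$ nodes remain pending. The cycles are disjoint and have length at least two, so at least $p/4$ pointers survive. The number of roots thus falls to at most $3p/4$ in each phase, until it is below $2Kh^4$.

Fix an epoch and put $\gamma=\lambda/m$. Let $q(v)$ be the probability that $v$ rejects a test drawn with the current options. Within the epoch $q(v)$ never increases, because options only disappear and $\omega$ is fixed.

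Consider a stage. A pair rejected by more than a fraction $\gamma$ of $U$ survives step (a) with probability at most $e^{-\lambda}$. So w.h.p.\ the average of $q$ over $U$ is then at most $\gamma$, and at least half of $U$ has $q(v)\le2\gamma$. By Chernoff bounds, w.h.p.\ step (c) removes every node with $q(v)\le2\gamma$ and no node with $q(v)>8\gamma$. After $h$ stages $U$ is empty, and so $q(v)\le8\gamma$ for all $v\notin P$.

In step 3 the parents are chosen independently, and $v$ rejects at most $2p\,q(v)\le16p\gamma$ of the new pairs in expectation. Since $p\gamma\ge\lambda$, w.h.p.\ it rejects at most $32p\gamma$. One phase therefore contributes at most $32hp\gamma=O(\sqrt p\log^4n)$, and these bounds decrease geometrically.
\end{proof}

The distance task supplies the forest of the algorithm. The order for $Y$ lists, in preorder, the forest of the entry task for $Y$.

\begin{proposition}[message bound]
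\label{pro:size}
W.h.p., every state in Figure~\ref{fig:alg} has $\Ot(\sqrt{|P|})$ words.
\end{proposition}
\begin{proof}
A witness of $v$ is a root, or the child in a pair that $v$ rejects in the distance task. A traversal of a tree uses each edge twice. So the number of intervals of $S_v^Y$ is at most the number of roots plus twice the number of pairs that $v$ rejects in the entry task. Now apply Lemma~\ref{lem:forest}.
\end{proof}

\subsection{Round Bounds}

The clique partition is obtained with the fingerprinting argument of Montealegre et al.~\cite{MPRT}.

\begin{lemma}
\label{lem:cliques}
Once the BFS tree is built, $\Ot(1)$ rounds suffice w.h.p.\ to partition $V$ into $O(D^2)$ cliques, each adjacent to $O(1)$ others. For such a partition, $\sum_P\sqrt{|P|}=O(D\sqrt n)$.
\end{lemma}
\begin{proof}
Compute a maximal independent set of \emph{centers}. Every other node joins an adjacent center and tells its neighbors. Consider the resulting cluster $Q$ of one center. Fix a prime $\pi=n^{O(1)}$ larger than all identifiers. Each $x\in Q$ picks a random $r_x$ modulo $\pi$, and sends the center $r_x$ and
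\[
\prod_{y\in\nbrs(x)\cap Q}(r_x-\mathrm{id}(y))\bmod\pi .
\]
The center finds a unit-disk graph on $Q$ consistent with these values.

Suppose a wrong candidate gives wrong neighborhoods to exactly $j$ nodes. All its errors lie among these nodes, so it is determined by them and by the unit-disk graph it induces on them. There are $n^{O(j)}$ such candidates, and each is consistent with probability at most $(n/\pi)^j$. For large enough $\pi$, the center thus recovers $G[Q]$ w.h.p. The six $60^\circ$ sectors around the center show that $Q$ splits into at most six cliques. The center finds such a split and tells each member its clique.

Centers are pairwise more than $1$ apart and lie in a disk of radius $D$, so there are $O(D^2)$ of them. Centers of adjacent cliques are within distance $3$, which gives the $O(1)$ bound. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

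A \emph{wave} is a flood from a set of nodes, in which each node sends at most once, at a step determined by its distance from the set. Figure~\ref{fig:alg} is one example. Another is the \emph{plain wave}, which carries only a name and a hop count, and tells each node its distance from the set. We schedule waves by random delays, as in~\cite{LMR}.

\begin{lemma}
\label{lem:waves}
Suppose all nodes know a list of waves, where wave $j$ has messages of at most $s_j\ge1$ words. Suppose they also know a value $s$ with $s_j\le s$ for all $j$ and $\sum_js_j\le s\hat D$. Then w.h.p.\ all the waves can be run in $\Ot(D+sD/B)$ rounds.
\end{lemma}
\begin{proof}
The root of the BFS tree broadcasts an independent uniform delay in $\{1,\dots,\hat D\}$ for each wave. The load of a given node in a given step is a sum of independent variables in $[0,s]$, with total mean at most $s$. It is $O(s\log n)$ w.h.p. There are $O(D)$ steps, and each is allotted $\Ot(1+s/B)$ rounds.
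\end{proof}

\begin{proposition}[preprocessing bound]
\label{pro:pre}
W.h.p., the orders and forests of all cliques are built in $\Ot(D+D\sqrt n/B)$ rounds.
\end{proposition}
\begin{proof}
The node of $P$ with the least identifier runs the tasks of $P$. Every other node keeps, for each task, a flag saying whether it is in $U$. All tasks go through their $O(\log^3n)$ stages together. By Lemma~\ref{lem:cliques}, both the number of tasks and the sum of their values $m$ are $O(D\sqrt n)$. These values are broadcast in each phase.

Each landmark is drawn by one aggregate over the BFS tree. A node passes up the number of members of $U$ in its subtree, together with a uniformly chosen one. The landmarks are broadcast, and each starts a plain wave. Every node then sends its neighbors its distances to the $O(\sqrt n)$ new landmarks of its own and adjacent cliques. For each such landmark $v$ of $P$, a node $x\in P$ now knows $t_v$ and whether it belongs to $S_v$ and $S_v^Y$. It reports this to the node running the task, which updates the options and draws the tests.

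The tests are broadcast. Plain waves are run from each clique $P$, from each tested node $x$, and, in an entry task, from $\nbrs(x)\cap Y$. Every $v$ can now evaluate the tests, because $x\in S_v$ means $\dist(v,x)=t_v$, and $x\in S_v^Y$ means $\dist(v,\nbrs(x)\cap Y)=t_v-1$.

A stage thus uses $O(D\sqrt n)$ words on the tree, $O(D\sqrt n)$ plain waves, and a local exchange of $O(\sqrt n)$ words per link. Lemma~\ref{lem:waves}, with $s=O(\sqrt n)$, gives the bound. At the end each node is told its ranks and its parent.
\end{proof}

\begin{theorem}[upper bound]
\label{thm:upper}
In every unit-disk network, w.h.p.\ each node learns its eccentricity, the diameter and the radius in
\[
\Ot\bigl(D+\min\{n,D\sqrt n\}/B\bigr)
\]
rounds. It can then also compute its exact distance to any node from that node's $O(\log n)$-bit label.
\end{theorem}
\begin{proof}
If $\hat D>\sqrt n$, run a plain wave from every node, using Lemma~\ref{lem:waves} with $s=O(1+n/\hat D)$. Identifiers serve as labels.

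Otherwise apply Lemma~\ref{lem:cliques} and Proposition~\ref{pro:pre}. By Proposition~\ref{pro:size}, setting the states of the nodes adjacent to each clique takes $\Ot(\sqrt n)$ words per link. The waves of Figure~\ref{fig:alg} satisfy Lemma~\ref{lem:waves} with $s=\Ot(\sqrt n)$. A node knows its distances within its own clique, and Theorem~\ref{thm:crit} gives its largest distance to every other clique. Its intervals give its distance to any labeled node.

In both cases the diameter and radius are then aggregated and broadcast over the tree.
\end{proof}

\subsection{Termination}

The schedule can be fixed from $B$ and the values learned with the BFS tree, so all nodes stop in the same round. Unlucky random choices can affect the output only through an unfinished independent set, a part that is not a clique, or a message that exceeds its allotted rounds. Each event is detected locally and can be reported over the tree. Restarting in that case gives an algorithm that never errs, with the same expected number of rounds.

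\section{Lower Bounds}
\label{sec:lower}

We encode set disjointness on $\Theta(n)$ elements in two halves of a network that are joined by few links. An element is represented by a position in the plane. Its coarse part is a lattice point, and is conveyed by hop counts. Its fine part is a small displacement, and is conveyed by which nodes of consecutive cliques are in range.

\subsection{The Lattice Graph}

Fix integers $w,k\ge1$ and an odd $\ell\ge c_0w$, where $c_0$ is a large constant. We build an induced subgraph $H$ of the lattice $\mathbb Z^2$. We speak of \emph{vertices} and \emph{edges} of $H$, and of nodes and links of the network. A \emph{bump} replaces the middle vertex of a stretch $(x,y),(x+1,y),(x+2,y)$ by the three vertices just above the stretch. It adds two to the length of a path.

Alice's \emph{mesh} consists of the rows $y=4j$ and the columns $x=4i$ of the square $[0,4w]^2$, for $0\le i,j\le w$. They meet at the \emph{crossings} $a_{ij}=(4i,4j)$.

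Extend row $j$ to the right by a \emph{tooth}, ending on the vertical \emph{spine} $\{12w+4\}\times[0,4w]$. Give this tooth $2(w-j)$ bumps, starting at $x=4w+2,4w+6,\dots$ The teeth and the spine form a \emph{comb}, whose \emph{port} is $(12w+4,0)$. Along the comb, the end of every row is at the same distance from the port, namely
\[
(8w+4)+4(w-j)+4j=12w+4 .
\]
Attach copies of the comb to the other three sides, by rotating it about the center of the mesh. The mesh and its four combs form Alice's \emph{box}.

Bob's box is the mirror image of Alice's in a vertical \emph{axis}, which lies to the right at a half-integer abscissa. Let $b_{ij}$ be the mirror image of $a_{w-i,w-j}$.

Join each port to its mirror image by a \emph{trunk} of length $\ell$. To do so, lead Alice's four ports around her box, in $O(w)$ steps, to four well-separated horizontal lines, and mirror this. Let each trunk cross the axis once, by the steps up, right, up, and return to its line two steps further right. The edge across the axis is its \emph{cut edge}. The four lengths are odd and differ by $O(w)$. Bumps make them equal, and the position of the axis makes them $\ell$.

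The \emph{row system} consists of the rows of both meshes, with their four combs and two trunks. Orient it along Alice's rows to the right, through one trunk, along Bob's rows, and back through the other trunk. Define and orient the \emph{column system} likewise. The two systems share only the crossings. Collinear edges at a vertex always have the same direction. Every directed cycle of a system has length $2\Lambda$, where
\[
\Lambda=4w+2(12w+4)+\ell .
\]
Two vertices of a system that are not in the same box lie on a common directed cycle. Let $C_j$ be the row cycle through all $a_{ij}$ and $b_{ij}$ with the given $j$, and let $C'_i$ be the column cycle through those with the given $i$. These cycles cover $H$. The vertices $a_{ij}$ and $b_{ij}$ are antipodal on both $C_j$ and $C'_i$.

\begin{lemma}
\label{lem:anti}
Let $z,\bar z$ be antipodal on some $C_j$ or $C'_i$. Every path in $H$ between them of length at most $\Lambda$ is, in one of its two directions, a directed path of length $\Lambda$ in one system.
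\end{lemma}
\begin{proof}
Say $z,\bar z\in C_j$; the other case is the same. Suppose first that the path avoids the column trunks. Number the row system modulo $2\Lambda$ so that each directed edge adds one, and give each mesh column the number of its crossings. A step along a mesh column does not change the number. A detour through a column comb changes it by less than the length of the detour. The numbers of $z$ and $\bar z$ differ by $\Lambda$, and the claim follows.

Otherwise the path goes from one mesh to the other through a column trunk, which takes $\Lambda-4w$ edges. The remaining edges, at most $4w$, cannot reach a spine of the row system. So $z$ and $\bar z$ lie on the two rows of $C_j$ or on their teeth. Connecting these two rows to the column combs takes at least $(4w-4j)+4j=4w$ edges, with equality only along columns. The path is thus a directed path of length $\Lambda$ in the column system.
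\end{proof}

\subsection{Nodes and Links}

Each vertex of $H$ holds several nodes. A node has one \emph{level} in $\{0,\dots,2k+2\}$ for each system containing its vertex. Its \emph{displacement} is the sum of the vectors $\mu e$, where $e$ ranges over the distinct directions of the non-cut edges at its vertex, and $\mu$ is its level in the system of that edge. There is at most one horizontal and one vertical term.

Let $\rho=100k^2$. Place a node of vertex $z$ at $\rho z$ plus its displacement, and shift everything to the right of the axis by $(1/2,0)$. Use the range $\rho+1/2$; scaling makes it $1$.

\begin{lemma}
\label{lem:links}
The nodes of one vertex form a clique, and nodes of distinct non-adjacent vertices are not linked. Along a directed edge, a node of level $\mu$ at the tail and a node of level $\mu'$ at the head are linked exactly when $\mu'\le\mu$. For a cut edge the condition is $\mu'=\mu$ instead.
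\end{lemma}
\begin{proof}
Displacements have coordinates of absolute value at most $4k$. The first claims follow from $8\sqrt2k<\rho$ and $\sqrt2\rho-8\sqrt2k-1/2>\rho+1/2$. Along a non-cut edge, two nodes differ by $\rho+\mu'-\mu$ in the direction of the edge and by at most $8k$ across it. Since $\rho^2+64k^2<(\rho+1/2)^2$, they are linked exactly when $\mu'\le\mu$. Along a cut edge they differ by $\rho+1/2$ horizontally and by $|\mu'-\mu|$ vertically.
\end{proof}

In both networks below, every edge of $H$ carries a link. Nodes whose vertices are at distance $t$ are therefore within $2t+1$ hops. In particular, nodes in one box are within $O(w)\le\Lambda$ hops.

Alice and Bob hold subsets of $\{0,\dots,w\}^2\times\{1,\dots,k\}^2$. Two nodes are \emph{twins} if they have the same levels and their vertices are antipodal on some $C_j$ or $C'_i$.

\subsection{Diameter and Radius}

In the \emph{diameter network}, each crossing holds a node for every pair of even levels, and each other vertex holds a node for every even level. In addition, $a_{ij}$ holds a \emph{data node} with levels $(2s-1,2t-1)$ if Alice has $(i,j,s,t)$. The same applies to $b_{ij}$ and Bob.

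\begin{proposition}[diameter]
\label{pro:diam}
The diameter is $\Lambda+1$ if the sets intersect, and $\Lambda$ otherwise. Only twin data nodes are at distance $\Lambda+1$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:anti}, the diameter is at least $\Lambda$. Consider nodes $p,q$ that are not in the same box.

Suppose their vertices share no system. Then, say, $p$ lies on $C_j$ and $q$ on $C'_i$, with even levels $\mu$ and $\nu$. The route between them through $a_{ij}$ and the route through $b_{ij}$ have total length $2\Lambda$. Take the shorter one, keep the levels constant, and turn at the node with levels $(\mu,\nu)$. This takes at most $\Lambda$ hops.

Otherwise they lie on a common directed cycle. From $p$ we can follow the shorter arc at a constant even level, and reach $q$ with one more hop. This takes at most $\Lambda+1$ hops, and at most $\Lambda$ unless the vertices are antipodal. If they are antipodal, follow the arc directed from the node of higher level to the other, using non-increasing even levels. This takes $\Lambda$ hops, and fails only if the two levels are the same odd number. In that case both are data nodes, and the argument also applies in the other system. It fails in both systems only for twins.

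Finally, let $p,q$ be twin data nodes. By Lemmas~\ref{lem:anti} and~\ref{lem:links}, the levels along a path of at most $\Lambda$ hops between them would be monotone, hence constant and odd. But a vertex next to a crossing has only even levels.
\end{proof}

The \emph{radius network} differs in three ways.
\begin{enumerate}
\item A crossing keeps only the even pairs with at least one level in $\{0,2k+2\}$. The data node for $(i,j,s,t)$ has levels $(2s,2t)$. It is placed at $a_{ij}$ if Alice has the element, and at $b_{ij}$ if Bob does \emph{not} have it.
\item The first interior vertex of each directed trunk is a \emph{filter}. It holds the odd levels instead of the even ones. The two filters of a system are antipodal.
\item A straight \emph{pendant path} of length $\lfloor\Lambda/2\rfloor$ goes up from a straight horizontal stretch of the top trunk, within $O(w)$ steps of Alice's box. Each of its new vertices holds one undisplaced node.
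\end{enumerate}

\begin{proposition}[radius]
\label{pro:rad}
The radius is at most $\Lambda$ if and only if the sets intersect.
\end{proposition}
\begin{proof}
A directed path of length $\Lambda$ in a system contains a filter, so levels cannot be constant along it. By Lemmas~\ref{lem:anti} and~\ref{lem:links}, any two twins are more than $\Lambda$ hops apart. Off the pendant path, every node other than a data node has a twin. A node on the pendant path is more than $\Lambda$ hops from the antipode of its attachment vertex. Bob's data nodes are at least $\ell-O(w)+\lfloor\Lambda/2\rfloor>\Lambda$ hops from its tip. So only a data node of Alice without a twin can have eccentricity at most $\Lambda$. Such a node exists exactly when the sets intersect.

Let $p$ be such a node, at $a_{ij}$. Alice's box and the pendant path are within $O(w)+\Lambda/2\le\Lambda$ hops of $p$. Take any other node $q$ that is not at $b_{ij}$. It lies on a directed cycle with $p$ on which the two are not antipodal. Follow the shorter arc. The level has to change by at most two, around a filter, which is possible because the levels of $p$ lie in $[2,2k]$. One more hop reaches $q$.

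A node $q$ at $b_{ij}$ differs from $p$ by at least two in some level. In that system, the half-cycle directed from the higher level to the lower gives a path of $\Lambda$ hops. Hence $\ecc(p)\le\Lambda$.
\end{proof}

\begin{theorem}[lower bound]
\label{thm:lower}
There is a constant $c$ such that the following holds for $c\le D\le n/c$. Suppose that, on every $n$-node unit-disk network of diameter at most $D$, with probability at least $2/3$ all nodes output the diameter within $T$ rounds. Then
\[
T=\Omega\bigl(D+\min\{n,D\sqrt n\}/B\bigr).
\]
The same holds if all nodes output the radius, or if each outputs its eccentricity. It holds even if the nodes start together, share random bits, and know $n$ and their own positions.
\end{theorem}
\begin{proof}
For a large constant $c_1$, and $c$ larger still, take
\[
w=\lfloor\min\{D,\sqrt n\}/c_1\rfloor,\qquad k=\lfloor\sqrt n/(c_1w)\rfloor ,
\]
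and choose $\ell$ so that $D/5\le\Lambda\le D/4$. Then $w,k\ge1$ and $\ell\ge c_0w$. Both networks have diameter at most $3\Lambda+1\le D$. They have $O(w^2k^2+Dk)\le n/2$ nodes. Pad the two halves to fixed sizes that sum to $n$, with copies of the nodes of levels $(0,0)$ at $a_{00}$ and $b_{00}$. This does not affect Propositions~\ref{pro:diam} and~\ref{pro:rad}.

By Lemma~\ref{lem:links}, exactly $4(k+2)$ links cross the axis, and they do not depend on the inputs. Alice and Bob simulate their halves with $O(kBT)$ bits of communication. By the two propositions, the outputs in Alice's mesh decide whether the sets intersect. The universe has $(w+1)^2k^2=\Omega(n)$ elements, so
\[
T=\Omega\bigl(n/(kB)\bigr)=\Omega\bigl(\min\{n,D\sqrt n\}/B\bigr).
\]
These outputs also depend on Bob's mesh, which is $\Omega(D)$ hops away. Hence $T=\Omega(D)$.
\end{proof}

\begin{corollary}
For $c\le D\le n/c$, the randomized CONGEST complexity of the diameter, the radius and the eccentricities in unit-disk networks is $\tilde\Theta(\min\{n,D\sqrt n\})$. The bandwidth needed to compute them in $\Ot(D)$ rounds is $\tilde\Theta(\min\{\sqrt n,n/D\})$.
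\end{corollary}

\section{Related Work}
\label{sec:related}

The algorithm of Almeida, Baquero and Cunha~\cite{ABC} is deterministic, works in every graph, and finds the diameter in $3D+1$ rounds. Ours gives up determinism and polylogarithmic factors in time. In exchange, on unit-disk networks of small diameter, it lowers the bandwidth from nearly linear to $\Ot(\sqrt n)$.

In the CONGEST model, all distances in a general graph can be computed in $O(n)$ rounds~\cite{HW,PRT}, and in fact in $O(n/\log n+D)$ rounds~\cite{Hua}. Frischknecht, Holzer and Wattenhofer~\cite{FHW} proved the matching bound for the diameter by reduction from set disjointness. Abboud, Censor-Hillel and Khoury~\cite{ACK} obtained nearly linear bounds for sparse graphs. We use the same simulation argument, but their networks are not unit-disk graphs.

For planar networks, Li and Parter~\cite{LP} compute the diameter in $\mathrm{poly}(D,\log n)$ rounds by compressing distances to a small separator. Fredslund-Hansen, Mozes and Weimann~\cite{FMW} give the tight bound on the number of distance patterns to a face. Dense unit-disk networks have no small separators, so this approach does not apply. Abboud, Cohen-Addad and Klein~\cite{ACoK} prove a nearly linear lower bound for weighted planar networks. The idea of testing equality through routes of complementary lengths appears there. Our construction realizes it without weights, in two coordinates and at two scales.

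Orders with few crossings, and their construction by reweighting, come from range searching~\cite{CW}. Ducoffe, Habib and Viennot~\cite{DHV} used them to store balls as intervals in sequential diameter algorithms. Duraj, Konieczny and Pot\k{e}pa~\cite{DKP} and Chan et al.~\cite{CCG25,CCG26} developed this for geometric graphs, obtaining truly subquadratic sequential time for unit disks. Balls in unit-disk graphs have VC-dimension $4$, which yields orders with about $n^{3/4}$ intervals per ball. Chang, Gao and Le~\cite{CGL} prove this dimension bound for all pseudo-disks and discuss its history. Lemma~\ref{lem:seg}(a) is folklore, and case (2) of Lemma~\ref{lem:alt} is the path-crossing argument of that literature. To reach the exponent $1/2$ we add the antichain bound of Theorem~\ref{thm:reject}, the witness forest that exploits it, and a construction that needs only polylogarithmically many stages.

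\section{Conclusions}
\label{sec:concl}

We have shown that the exact diameter, radius and eccentricities of a unit-disk network take $\tilde\Theta(D+\min\{n,D\sqrt n\}/B)$ randomized rounds, for $c\le D\le n/c$. The square-root bandwidth observed in evenly spread sensor networks is thus achievable, up to polylogarithmic factors, at every density and without positions. No smaller power of $n$ allows $\Ot(D)$ rounds in all unit-disk networks.

The saving comes from keeping the directions of arrival separate, and using witnesses to decide whether together they cover a clique. The algorithm uses randomization, separate messages on different links, and an exhaustive local search in Lemma~\ref{lem:cliques}. We leave open whether the same bound holds for deterministic algorithms, or with local broadcast only.

\end{document}
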